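# Sharp Limits of Network Estimation for Time Series: Gaussian VARs on Two Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of its two networks a large VAR reveals. The model is a stationary Gaussian VAR(1) of dimension $n$. Its Granger and contemporaneous networks are independent Erdős–Rényi graphs with bounded symmetric weights and mean degrees of order $d$, where $\log n\ll d=n^{o(1)}$. For samples of size $T\sim\tau d\log n$, and all but countably many $\tau$, an explicit minimization over two variables gives the largest recoverable fraction of each network and the smallest mean squared error for the long run concentration matrix. When the edges within each network are equally strong, each network passes from unrecoverable to almost fully recoverable at an explicit threshold. In an explicit parameter range, joint estimation then recovers both networks at sample sizes where equation-by-equation best subset regression fails. The optimal estimator is Bayesian, and we make no claim about its computing time.

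**Keywords:** Networks, VAR, Joint Estimation, Phase Transitions, Mutual Information

**JEL:** C11, C32, C55

## 1 Introduction

Large panels of time series are often summarized by two graphs. A directed graph records which series help to predict which, and an undirected graph records the partial correlations of the innovations. Barigozzi and Brownlees (2016) argue that the two should be estimated together. They prove consistency of a joint LASSO, and they use simulations on Erdős–Rényi graphs to measure the share of edges it finds. This leaves two questions. What share could the best procedure find from a given sample? And does joint estimation change the sample size at which the networks can be recovered?

Rates of convergence cannot settle these questions, since the competing approaches can have the same rate. In this paper we answer both for a Gaussian VAR(1) on two independent Erdős–Rényi graphs. The weights are symmetric and bounded, and the mean degrees grow faster than $\log n$ and slower than any power of $n$. The dependence can be as strong as a bounded spectral density allows.

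Our main result is a formula for the limiting information in the sample. It balances the cost of locating edges against the forecast loss from ignoring them. Outside a countable set of critical sample sizes, its minimizer gives a cutoff for each network. One estimator finds almost all edges above the cutoffs with a vanishing share of false discoveries. No list of $n^{1+o(1)}$ candidates contains a positive fraction of the edges below them.

The two cutoffs depend on each other, and this answers the second question. Suppose that the edges within each network are equally strong, and that the contemporaneous network carries more information per edge, in a sense made precise in Section 3. Then an *unknown* contemporaneous network lowers the sample size needed for the Granger network. Both networks can be recovered from a sample that would reveal almost no Granger edge if the innovations were uncorrelated. On the same sample, least squares fails equation by equation even with an exhaustive search over supports.

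The paper draws on three literatures. The first concerns sparse VARs, where Basu and Michailidis (2015), Kock and Callot (2015) and Barigozzi, Cho, and Owens (2024) obtain rates. The second concerns the limits of graph estimation. Bento, Ibrahimi, and Montanari (2011) give lower bounds for linear diffusions, and Misra, Vuffray, and Lokhov (2020) find the sample complexity of Gaussian graphical models up to a constant factor. Closest to our setting, Kang and Hajek (2021) bound the ROC curve for a VAR on a signed Erdős–Rényi graph with uncorrelated innovations, and report a substantial gap between their bound and existing algorithms.

The third concerns sharp thresholds in sparse regression (Reeves, Xu, and Zadik, 2019; Luneau, Barbier, and Macris, 2020) and for planted graphs (Mossel *et al.*, 2023; Hou and Liu, 2026). With uncorrelated innovations our formula has the form known from regression. Those results rely on independent designs or on conditionally independent observations of the edges. Here the unknown networks generate the regressors and couple all the equations. To our knowledge, exact limits were not known for a VAR in which both networks are unknown.

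Section 2 describes the model and the estimator, Section 3 states the results, Section 4 evaluates the thresholds, and Section 5 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Model

We observe $Y=(\mathbf y_1,\dots,\mathbf y_T)$ from the stationary $n$-dimensional process

$$\mathbf y_t=\mathbf A\mathbf y_{t-1}+\boldsymbol\epsilon_t,\qquad \boldsymbol\epsilon_t\sim i.i.d.\ N(\mathbf 0,\mathbf C^{-1}),\qquad \mathbf C=(1+\rho^2)\mathbf I-\mathbf W. \tag{1}$$

The non-zero entries of $\mathbf A$ are the *Granger edges*, and $j$ is a *parent* of $i$ if $A_{ij}\ne0$. The non-zero entries of $\mathbf W$ above the diagonal are the *contemporaneous edges*. The long run network of Barigozzi and Brownlees (2016) is encoded in

$$\mathbf K_L=(\mathbf I-\mathbf A)'\mathbf C(\mathbf I-\mathbf A).$$

**ASSUMPTION 1.** *The matrices $\mathbf A$ and $\mathbf W=\mathbf W'$ have zero diagonal, and their remaining entries are independent up to symmetry. Moreover:*

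*(a) $A_{ij}=\xi_{ij}/\sqrt d$ with probability $d/n$, and $W_{ij}=\zeta_{ij}/\sqrt k$ with probability $k/n$. Otherwise they are zero.*

*(b) The weights are copies of fixed symmetric random variables $\xi$ and $\zeta$, whose absolute values are bounded and bounded away from zero. They satisfy $\alpha^2=\mathsf E\xi^2<1$ and $\rho^2=\mathsf E\zeta^2<1$.*

*(c) As $n\to\infty$, for some $\kappa,\tau\in(0,\infty)$,*

$$\frac d{\log n}\to\infty,\qquad\frac{\log d}{\log n}\to0,\qquad\frac k{2d}\to\kappa,\qquad\frac T{d\log n}\to\tau .$$

We condition the law of $\theta=(\mathbf A,\mathbf W)$ on an event of probability tending to one, described in Section A.2, on which the VAR is stable and $\mathbf C$ is positive definite. Expectations refer to both $\theta$ and $Y$. We also allow the *benchmark* $\mathbf C=\mathbf I$. In that case $\rho=\kappa=0$ and all terms involving $\mathbf W$ are deleted.

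There are about $nd$ Granger edges and $\kappa nd$ contemporaneous edges. The diagonal of $\mathbf C$ is a normalization that makes a typical innovation variance tend to one. A typical series then has limiting variance

$$\gamma=\frac1{1-\alpha^2},$$

so $\alpha^2$ is the predictive $R^2$. Unlike the simulation design of Barigozzi and Brownlees (2016), ours has growing degrees and weights of both signs.

### 2.2 Estimation

Let $\boldsymbol\Gamma_h=\mathsf E(\mathbf y_t\mathbf y_{t-h}'|\theta)$ and $\mathbf f(\omega)=\sum_h\boldsymbol\Gamma_he^{-\mathrm ih\omega}$. A forecaster who uses a Gaussian model with spectral density $\mathbf g$ has excess logarithmic loss per period

$$\frac1{4\pi}\int_{-\pi}^{\pi}\left[\operatorname{tr}(\mathbf g^{-1}\mathbf f)-\log\det(\mathbf g^{-1}\mathbf f)-n\right]d\omega .$$

Given information $\mathcal F$, the best choice is $\mathbf g=\mathsf E(\mathbf f|\mathcal F)$. Its expected loss is

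$$r(\mathcal F)=\tfrac12\mathsf E\left[\Lambda(\mathsf E(\mathbf f|\mathcal F))-\Lambda(\mathbf f)\right],\qquad\Lambda(\mathbf g)=\frac1{2\pi}\int_{-\pi}^\pi\log\det\mathbf g\,d\omega . \tag{2}$$

Our estimator solves the Yule–Walker equations at the posterior means $\widehat{\boldsymbol\Gamma}_h=\mathsf E(\boldsymbol\Gamma_h|Y)$. With the constant $u_*$ defined in Section 3, put

$$\widehat{\mathbf A}=\widehat{\boldsymbol\Gamma}_1\widehat{\boldsymbol\Gamma}_0^{-1},\qquad\widehat{\mathbf S}=\widehat{\boldsymbol\Gamma}_0-\widehat{\mathbf A}\widehat{\boldsymbol\Gamma}_0\widehat{\mathbf A}'-u_*\mathbf I. \tag{3}$$

Raise any eigenvalue of $\widehat{\mathbf S}$ below $1/5$ to $1/5$, and let $\widehat{\mathbf W}$ be the off-diagonal part of $-\widehat{\mathbf S}^{-1}$. We select the entries of $\widehat{\mathbf A}$ and $\widehat{\mathbf W}$ whose magnitude exceeds half the smallest possible magnitude of an edge of that type. The estimator uses the laws in Assumption 1, and we know no polynomial-time way to compute it.

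## 3 Theory

Let $a(x)$ be the integral over $[0,x]$ of the decreasing rearrangement of $\xi^2$. It is the part of $\alpha^2$ carried by the strongest fraction $x$ of the Granger edges. Define $b(z)$ in the same way from $\zeta^2$. For $u\ge0$ and $0\le v<1$ let

$$D(u,v)=\frac{\rho^2}4+\frac12\min_{g>0}\left\{(1+u)g-1-\log g-\frac v2(1-ug)_+^2\right\}. \tag{4}$$

This will be the forecast loss per series when the missing Granger edges leave variance $u$ unexplained and the known contemporaneous edges have squared weight $v$ per vertex. The objective in (4) is strictly convex, with minimizer

$$g=\frac2{1+u+uv+\sqrt{(1+u+uv)^2-4u^2v}}.$$

Writing $q=1-ug\in(0,1]$ and $c=g(1+vq)$, the envelope theorem gives

$$\partial_uD=c/2>0,\qquad\partial_vD=-q^2/4<0. \tag{5}$$

All our limits derive from

$$\Phi(\tau)=\min_{x,z\in[0,1]}\Big\{x+\kappa z+\tau D\big(\gamma(\alpha^2-a(x)),\,b(z)\big)\Big\}. \tag{6}$$

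Call $\tau$ *non-critical* if (6) has a unique minimizer $(x_*,z_*)$. In that case put $a_*=a(x_*)$, $u_*=\gamma(\alpha^2-a_*)$ and $v_*=b(z_*)$, and let $q_*,c_*$ be the corresponding values of $q,c$.

**PROPOSITION 1.** (INFORMATION AND FORECAST LOSS). *Under Assumption 1, the mutual information satisfies*

$$\frac{I(\theta;Y)}{nd\log n}\to\Phi(\tau).$$

*All but countably many $\tau$ are non-critical, and for these $r(Y)/n\to D(u_*,v_*)$.*

Call a Granger edge *strong* if $\tau\gamma c_*\xi_{ij}^2>2$, and a contemporaneous edge *strong* if $\tau q_*^2\zeta_{ij}^2>4\kappa$. Call an edge *weak* if the opposite strict inequality holds. Up to factors $1+o(1)$, the two conditions read

$$T\gamma c_*A_{ij}^2>2\log n,\qquad Tq_*^2W_{ij}^2>2\log n. \tag{7}$$

**PROPOSITION 2.** (EXACT LIMITS OF EDGE SELECTION). *Let Assumption 1 hold with $\tau$ non-critical. The following statements hold in expectation.*

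*(a) The estimator of Section 2.2 selects a fraction $x_*+o(1)$ of the Granger edges and a fraction $z_*+o(1)$ of the contemporaneous edges. It selects $o(nd)$ false edges and misses $o(nd)$ strong edges.*

*(b) Any list of at most $n^{1+o(1)}$ pairs computed from $Y$ contains at most a fraction $x_*+o(1)$ of the Granger edges, at most a fraction $z_*+o(1)$ of the contemporaneous edges, and $o(nd)$ weak edges.*

The constants in (7) show how the networks interact. The number $c_*$ is the effective precision of the noise against which a Granger edge is tested. It is at most one if no contemporaneous edge is recovered, and it reaches $1+\rho^2$ when both networks are recovered. The number $q_*$ measures how much the missing Granger edges attenuate the contemporaneous correlations.

**PROPOSITION 3.** (ESTIMATION ERROR AND THE LONG RUN NETWORK). *Let Assumption 1 hold with $\tau$ non-critical. Divided by $n$, the smallest mean squared Frobenius errors for $\mathbf A$, $\mathbf C$ and $\mathbf K_L$ converge respectively to*

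$$\alpha^2-a_*,\qquad\rho^2-v_*,\qquad Q(\alpha^2,\rho^2)-Q(a_*,v_*),$$

*where $Q(a,v)=(1+\rho^2)^2(2a+a^2)+v(1+a)^2$.*

For edges of equal strength, (6) can be solved in closed form. Define

$$I_G=\tfrac12\log\gamma,\qquad I_C=\rho^2/4,\qquad I_{G|C}=D(\gamma-1,\rho^2).$$

The first two are the information, per series and period, in each network on its own. The third is the information in the Granger network when the other network is known. By (5), $I_G<I_{G|C}<I_G+I_C$ whenever $\rho>0$. Let $\tau_0=1/I_G$ and $\tau_B=(1+\kappa)/(I_G+I_C)$.

**COROLLARY 1.** *Let Assumption 1 hold with $|\xi|=\alpha$ and $|\zeta|=\rho$, and set*

$$\tau_G=\min\Big\{\tau_0,\ \max\Big(\tau_B,\frac1{I_{G|C}}\Big)\Big\},\qquad\tau_C=\min\Big\{\frac\kappa{I_G+I_C-I_{G|C}},\ \max\Big(\tau_B,\frac\kappa{I_C}\Big)\Big\}.$$

*Every $\tau\notin\{\tau_G,\tau_C\}$ is non-critical, with $x_*=1\{\tau>\tau_G\}$ and $z_*=1\{\tau>\tau_C\}$. In the benchmark $\mathbf C=\mathbf I$, the Granger threshold is $\tau_0$. Furthermore, $\tau_G<\tau_0$ if and only if $\kappa<I_C/I_G$, and then also $\tau_C<\tau_0$.*

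The condition $\kappa<I_C/I_G$ says that the contemporaneous network carries more information per edge than the Granger network.

A two-step procedure begins by regressing each series on the lagged panel. The next result considers the idealized version of this step in which all supports of the right size are searched.

**PROPOSITION 4.** (FAILURE OF EQUATION-BY-EQUATION LEAST SQUARES). *Let Assumption 1 hold with $\tau<\tau_0$. For each $i$, select the $\lceil d\rceil$ lagged series that give the smallest residual sum of squares for $y_{it}$. There is $\delta>0$ such that the expected number of false edges is at least $(\delta-o(1))nd$.*

Thus, with equal strengths and $\max(\tau_G,\tau_C)<\tau<\tau_0$, joint estimation recovers almost all of both networks while this first step fails.

The proof of Proposition 1 has three parts.

1. We show that the predictive distribution of a block of observations is almost Gaussian, so that information accumulates at the rate (2).
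2. We supply negligible side information, after which the posterior mean of any short path through an unrevealed edge vanishes.
3. We compute the loss left by an arbitrary set of revealed edges, and bound it vertex by vertex using (4).

The first part adapts the Stein kernel argument of Ledoux, Nourdin, and Peccati (2015). The second builds on random pinning (Montanari, 2008; Coja-Oghlan *et al.*, 2018). The third uses the non-backtracking expansion behind the Bethe Hessian (Saade, Krzakala, and Zdeborová, 2014). The upper bound on information is a two-part code as in Barron and Cover (1991). Locating a threshold from the area under a risk curve is an idea from coding theory (Méasson, Montanari, and Urbanke, 2008).

## 4 Numerical Illustration

Table 1 evaluates Corollary 1 when the two networks have equally many edges. The entries come from the limiting formulas and are not simulation results.

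**Table 1: Critical values of $T/(d\log n)$ for $\kappa=1$ and $\rho=0.9$**

| $\alpha^2$ | Benchmark $\tau_0$ | Granger $\tau_G$ | Contemporaneous $\tau_C$ |
|---|---|---|---|
| 0.1 | 18.98 | 11.13 | 6.05 |
| 0.2 | 8.96 | 6.37 | 6.37 |
| 0.5 | 2.89 | 2.89 | 4.94 |

In the first row the contemporaneous network becomes recoverable first, and it cuts the sample needed for the Granger network by 41%. In the last row the Granger network comes first and gains nothing.

In the middle row the two networks become recoverable together. Relative to the benchmark, twice as many edges are learned from 29% fewer observations. This simultaneous transition occurs at $\tau_B$ whenever

$$\frac{I_G+I_C-I_{G|C}}{I_{G|C}}\le\kappa\le\frac{I_C}{I_G}.$$

Finally, (5) gives $\tau_0/\tau_G\to1+\rho^2$ as $\alpha\to0$, so the gain can approach a factor of two.

## 5 Conclusions

For a Gaussian VAR(1) on two symmetrically weighted Erdős–Rényi graphs with $\log n\ll d=n^{o(1)}$, formula (6) determines, at every non-critical sample size, which edges can be recovered and how well the long run concentration matrix can be estimated. It also shows when estimating the networks together lowers the sample size required.

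We have not shown that the `nets` algorithm, or any polynomial-time method, attains these limits. Proposition 4 concerns best subset regression rather than every conceivable two-step method. Bounded degrees, own lags and non-Gaussian innovations remain open.

## References

Bai, Z. D. and Yin, Y. Q. (1986). Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probability Theory and Related Fields*, **73**, 555–569.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability*, **44**, 2479–2506.

Barigozzi, M. and Brownlees, C. (2016). NETS: Network estimation for time series. Working paper. Revised version in *Journal of Applied Econometrics*, **34** (2019), 347–364.

Barigozzi, M., Cho, H., and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. *Journal of Business & Economic Statistics*, **42**, 890–902.

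Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**, 1034–1054.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, **43**, 1535–1567.

Benaych-Georges, F., Bordenave, C., and Knowles, A. (2020). Spectral radii of sparse random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 2141–2161.

Bento, J., Ibrahimi, M., and Montanari, A. (2011). Information theoretic limits on learning stochastic differential equations. *IEEE International Symposium on Information Theory*.

Coja-Oghlan, A., Krzakala, F., Perkins, W., and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Advances in Mathematics*, **333**, 694–795.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

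Kang, X. and Hajek, B. (2021). Lower bounds on information requirements for causal network inference. arXiv:2102.00055.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *Journal of Econometrics*, **186**, 325–344.

Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, **25**, 256–306.

Luneau, C., Barbier, J., and Macris, N. (2020). Information theoretic limits of learning a sparse rule. *Advances in Neural Information Processing Systems*, **33**.

Méasson, C., Montanari, A., and Urbanke, R. (2008). Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, **54**, 5277–5307.

Misra, S., Vuffray, M., and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

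Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, **19**, 385–403.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. *Conference on Learning Theory*.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Saade, A., Krzakala, F., and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems*, **27**.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, **56**, 3712–3720.

Villani, C. (2000). A short proof of the "concavity of entropy power". *IEEE Transactions on Information Theory*, **46**, 1695–1696.

## A Technical appendix

### A.1 Preliminary Definitions

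The letter $K$ denotes constants that do not depend on $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Ent}$ for Shannon entropy. A symmetric matrix is *well conditioned* if its eigenvalues lie in $[1/K,K]$. On such $n\times n$ matrices, inversion is $K$-Lipschitz and $\log\det$ is $K\sqrt n$-Lipschitz in Frobenius norm. Let $Y_t=(\mathbf y_1,\dots,\mathbf y_t)$.

Fix integers $R=R_n\to\infty$ with $R\le\log d$ and $R^2\log d=o(\log n)$. Distances refer to the undirected multigraph formed by the edges of both networks. A vertex is *regular* if its ball of radius $R$ is a tree.

**Approximate equality.** Write $\mathbf X\approx\mathbf Z$ if $\mathsf E\|\mathbf X-\mathbf Z\|_F^2=o(n)$. Call $\mathbf X$ *tame* if, for every fixed even $p$, the normalized Schatten norm $|\mathbf X|_p=(n^{-1}\operatorname{tr}(\mathbf X\mathbf X')^{p/2})^{1/p}$ is bounded by a constant. Sums, products and conditional expectations preserve tameness. Among tame matrices they also preserve $\approx$. For products this follows from Hölder's inequality,

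$$|\mathbf X\mathbf Z|_2\le|\mathbf X|_2^{1/3}|\mathbf X|_8^{2/3}|\mathbf Z|_4 .$$

**Records.** A *record* $H$ is a random set of true edges, each listed with its type and with its weight $\xi_{ij}$ or $\zeta_{ij}$ rounded to a multiple of $1/R$. Let $\mathbf A_H$ and $\mathbf W_H$ retain the entries in $H$, and put $\boldsymbol\Delta=\mathbf A-\mathbf A_H$. Let $dx_i$ and $kz_i$ be the numbers of non-zero entries in row $i$ of $\mathbf A_H$ and $\mathbf W_H$. Define

$$u_i=\gamma\sum_j\Delta_{ij}^2,\qquad v_i=\sum_j(\mathbf W_H)_{ij}^2,\qquad\mathbf U=\operatorname{diag}(u_i).$$

A record $H$ and a random variable $\mathcal Y$ determine $\mathcal F=\sigma(\mathcal Y,H)$. A matrix is *hidden* if, for some fixed $\ell$, it is $\approx$ to a matrix $\mathbf X$ with the following two properties:

- $|X_{ij}|\le Kd^{-\operatorname{dist}(i,j)/2}$;
- $X_{ij}=0$ unless $i$ is regular, $\operatorname{dist}(i,j)\le\ell$, and the path from $i$ to $j$ uses an edge outside $H$.

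We call $H$ *closed given $\mathcal Y$* if $\mathsf E(\mathbf X|\mathcal F)\approx\mathbf 0$ for every hidden $\mathbf X$.

### A.2 Assumptions

The law of $\theta$ in Assumption 1 is conditioned on the following event $\Omega$. Each $o(1)$ is a suitable deterministic sequence.

(i) Every row and column of $\mathbf A$ has $(1+o(1))d$ non-zero entries, and the empirical distribution function of their weights is uniformly within $o(1)$ of that of $\xi$. The same holds for $\mathbf W$, with $k$ and $\zeta$.

(ii) $\|\mathbf W\|\le2\rho+o(1)$, and $\|\mathbf A^h\|\le K\lambda^h$ for all $h\ge0$ and a fixed $\lambda<1$.

(iii) At most $\sqrt n$ vertices are not regular.

We use three consequences throughout. First, $\mathbf C$ and $\mathbf f$ are well conditioned, and $\|\boldsymbol\Gamma_h\|\le K\lambda^{|h|}$.

Second, let $\mathbf X$ be a product of a fixed number $l$ of matrices supported on edges, with entries $O(d^{-1/2})$. On a tree of degree at most $Kd$, at most $2^l(Kd)^{(l-\operatorname{dist}(i,j))/2}$ walks of length $l$ join $i$ to $j$. Hence

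$$|X_{ij}|\le Kd^{-\operatorname{dist}(i,j)/2}\quad\text{for regular }i. \tag{A-1}$$

The other rows contribute $n^{1/2+o(1)}$ to traces and squared norms, and can be ignored. Applying (A-1) to powers of $\mathbf X\mathbf X'$ shows that all such products are tame.

Third, suppose a record has expected size at most $\mu$ and lies within a given set of $M\ge\mu$ pairs. Subadditivity and concavity of entropy give

$$\operatorname{Ent}(H)\le\mu\log(KRM/\mu). \tag{A-2}$$

The bound also holds for conditional entropy when the set of pairs depends on the conditioning variables. It implies that every record satisfies

$$\mathsf E|H|\log n-o(nd\log n)\le I(\theta;H)\le\operatorname{Ent}(H)\le\mathsf E|H|\log n+KRn. \tag{A-3}$$

The last inequality is (A-2) with $M=n^2$. For the first, let $\mathcal E$ be the record of all edges. Each of its values has probability at most $2(Kd/n)^{|\mathcal E|}$, so $\operatorname{Ent}(\mathcal E)\ge\mathsf E|\mathcal E|\log n-o(nd\log n)$. Now use $I(\theta;H)\ge\operatorname{Ent}(\mathcal E)-\operatorname{Ent}(\mathcal E\setminus H)$ and the upper bound for $\mathcal E\setminus H$.

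### A.3 Lemmas

All lemmas except Lemma 2 are stated under Assumption 1.

**LEMMA 1.** *Before conditioning, $\Pr(\Omega)\to1$. On $\Omega$, the matrix $\boldsymbol\Gamma_0$ can be approximated to any fixed accuracy in operator norm by*

$$\mathbf P=\sum_{j\le\ell}\mathbf A^j\varphi(\mathbf W)\mathbf A'^{\,j},$$

*with $\ell$ and the polynomial $\varphi$ fixed. Uniformly over regular vertices and their neighbours, $(\mathbf C^{-1})_{ii}\to1$, $(\boldsymbol\Gamma_0)_{ii}\to\gamma$, and $(\boldsymbol\Gamma_h)_{ii}\to0$ for $h\ne0$.*

**LEMMA 2.** *Let $\theta$ and $\mathbf w\in\mathbb R^N$ have any joint law, and let $\boldsymbol\Sigma=\boldsymbol\Sigma(\theta)$ be well conditioned. Put $\bar{\boldsymbol\Sigma}=\mathsf E\boldsymbol\Sigma$ and $\sigma^2=\mathsf E\|\mathsf E(\boldsymbol\Sigma|\mathbf w)-\bar{\boldsymbol\Sigma}\|_F^2$. If $\mathsf E\,\mathrm{KL}(P_{\mathbf w|\theta}\,\|\,N(\mathbf 0,\boldsymbol\Sigma))\le\eta$, then*

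$$I(\theta;\mathbf w)\ge\tfrac12\mathsf E[\log\det\bar{\boldsymbol\Sigma}-\log\det\boldsymbol\Sigma]-K\sqrt N(\sqrt\eta+\sigma).$$

**LEMMA 3.** *Let $H$ be a record, possibly empty.*

*(a) For $0\le t<T$, $\ I(\theta;Y|Y_t,H)\ge(T-t)\,r(Y,H)-o(nT)$.*

*(b) If $H$ is independent of $Y$ given $\theta$, then $I(\theta;Y|H)\le T\,r(H)+Kn$.*

**LEMMA 4.** *For any $\mathcal Y$ and any record $H_0$, there is a record $H\supseteq H_0$ that is closed given $\mathcal Y$ and satisfies $\operatorname{Ent}(H|\mathcal Y,H_0)=o(nd\log n)$. It is a function of $\theta$, $\mathcal Y$, $H_0$ and independent coins.*

**LEMMA 5.** *Let $\mathbf X$ be symmetric with $|X_{ij}|\le|W_{ij}|$, and let $\mathbf V_X$ be the diagonal part of $\mathbf X^2$. Let $\mathbf N_l(\mathbf X)_{ij}$ be the sum, over non-backtracking walks of length $l$ from $i$ to $j$, of the product of the entries of $\mathbf X$ along the walk. Put $\mathbf G_\ell(\mathbf X)=\sum_{l=0}^\ell\mathbf N_l(\mathbf X)$. With $K$ independent of $\ell$:*

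*(a) $\mathsf E\|(\mathbf I+\mathbf V_X-\mathbf X)\mathbf G_\ell(\mathbf X)-\mathbf I\|_F^2\le(K\rho^{2\ell}+o(1))n$.*

*(b) If $\mathbf M\approx\mathbf I+\mathbf V_X-\mathbf X$ is well conditioned, then*

$$\mathsf E\|\mathbf M^{-1}-\mathbf G_\ell(\mathbf X)\|_F^2\le(K\rho^{2\ell}+o(1))n,\qquad\mathsf E\left|\log\det\mathbf M-\tfrac12\operatorname{tr}\mathbf X^2\right|=o(n).$$

**LEMMA 6.** *Let $H$ be closed given $\mathcal Y$. Denote expectations given $\mathcal F$ by bars, and put $\mathbf S=\mathsf E(\mathbf C^{-1}|\mathcal F)$.*

*(a) We have $\bar{\mathbf A}\approx\mathbf A_H$, $\bar{\mathbf W}\approx\mathbf W_H$ and, for every fixed $h\ge1$,*

$$\bar{\boldsymbol\Gamma}_h\approx\bar{\mathbf A}\bar{\boldsymbol\Gamma}_{h-1},\qquad\bar{\boldsymbol\Gamma}_0\approx\bar{\mathbf A}\bar{\boldsymbol\Gamma}_0\bar{\mathbf A}'+\mathbf S+\mathbf U,\qquad\mathbf S^{-1}\approx\mathbf I+\operatorname{diag}(v_i)-\mathbf W_H.$$

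*(b) $r(\mathcal F)\ge\mathsf E\sum_iD(u_i,v_i)-o(n)$. If $\mathsf E\sum_i(|u_i-u|+|v_i-v|)=o(n)$ for constants $u,v$, then $r(\mathcal F)=nD(u,v)+o(n)$.*

### A.4 Proofs of Propositions

**Proof of Proposition 1.** *Upper bound.* Fix $x,z$. Let $H_0$ contain the edges whose squared weights fall in the top fractions $x$ and $z$ of their laws, with ties broken by independent coins. Apply Lemma 4 with trivial $\mathcal Y$. By (A-3), the resulting $H$ satisfies

$$\operatorname{Ent}(H)\le(x+\kappa z+o(1))\,nd\log n.$$

The lower bound in (A-3) then forces $\mathsf E|H\setminus H_0|=o(nd)$. Hence the second statement of Lemma 6(b) applies with $u=\gamma(\alpha^2-a(x))$ and $v=b(z)$. By Lemma 3(b),

$$I(\theta;Y)\le\operatorname{Ent}(H)+I(\theta;Y|H)\le\big(x+\kappa z+\tau D(u,v)+o(1)\big)nd\log n.$$

Minimizing over $x,z$ gives the upper bound $\Phi(\tau)$.

*Lower bound.* Let $H_0$ be any record with $\operatorname{Ent}(H_0|Y)=o(nd\log n)$, for instance the empty one. Let $H$ be given by Lemma 4 with $\mathcal Y=Y$. Then

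$$I(\theta;Y)\ge I(\theta;H)+I(\theta;Y|H)-\operatorname{Ent}(H|Y).$$

Since $|H|=d\sum_ix_i+\frac k2\sum_iz_i$, inequality (A-3) and Lemmas 3(a) and 6(b) yield

$$\frac{I(\theta;Y)}{nd\log n}\ge\frac1n\,\mathsf E\sum_i\big[x_i+\kappa z_i+\tau D(u_i,v_i)\big]-o(1). \tag{A-4}$$

By (i), each $(x_i,z_i,u_i,v_i)$ lies within $o(1)$ of the compact set

$$\{(x,z,u,v):\ x,z\in[0,1],\ \ \gamma(\alpha^2-a(x))\le u\le\gamma\alpha^2,\ \ 0\le v\le b(z)\}.$$

By (5), the minimum of $x+\kappa z+\tau D(u,v)$ on this set is $\Phi(\tau)$. This proves the first claim for every $\tau$.

If $\tau$ is non-critical, that minimum is attained only at $(x_*,z_*,u_*,v_*)$. Comparing (A-4) with the upper bound therefore gives, for every admissible $H_0$,

$$\mathsf E\sum_i\big(|x_i-x_*|+|z_i-z_*|+|u_i-u_*|+|v_i-v_*|\big)=o(n). \tag{A-5}$$

*Critical values.* For $u>0$, the number $m=ug=1-q$ solves $1/m+vm=1/u+1+v$. The left side decreases on $(0,1)$, so $q$ decreases in $u$. By (5), the objective in (6) is then submodular in $(x,z)$. The coordinatewise minimum and maximum of two minimizers are therefore minimizers.

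The concave function $\Phi$ is differentiable outside a countable set. At a point of differentiability all minimizers have $D=\Phi'(\tau)$, and hence the same value of $x+\kappa z$. Their coordinatewise minima and maxima must coincide, so the minimizer is unique. Conversely, uniqueness implies $\Phi'(\tau)=D(u_*,v_*)$ by the envelope theorem.

*Forecast loss.* By (A-5) and Lemma 6(b),

$$r(Y)\ge r(Y,H)=nD(u_*,v_*)+o(n).$$

For the reverse inequality, use Lemma 3(a) with the empty record and $t=\lfloor(1-\delta)T\rfloor$. It gives

$$\limsup\frac{r(Y)}n\le\frac{\Phi(\tau)-\Phi((1-\delta)\tau)}{\delta\tau}.$$

The right side tends to $D(u_*,v_*)$ as $\delta\downarrow0$. □

**Proof of Proposition 2.** Let $H$ be as in (A-5). It contains fractions $x_*+o(1)$ and $z_*+o(1)$ of the two networks. We first identify its edges.

Put $s=2/(\tau\gamma c_*)$. By (5), the first-order condition for $x_*$ is also that for maximizing the concave function $a(x)-sx$. Hence $a_*-sx_*=\mathsf E(\xi^2-s)_+$. By (i) and (A-5), summing over Granger edges,

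$$\mathsf E\Big[\sum_e(\xi_e^2-s)_+-\sum_{e\in H}(\xi_e^2-s)\Big]=o(nd).$$

The bracket is the sum of $|\xi_e^2-s|$ over the strong edges outside $H$ and the weak edges in $H$. Since $\Pr(0<|\xi^2-s|<\delta)\to0$ as $\delta\downarrow0$, the expected number of these edges is $o(nd)$. The same argument with $s=4\kappa/(\tau q_*^2)$ covers the contemporaneous edges.

(a) Take $H_0$ empty. The previous proof shows that $r(Y)-r(Y,H)=o(n)$. The function $\log\det$ is strongly concave on well conditioned matrices, and $\mathsf E(\bar{\mathbf f}|Y)=\mathsf E(\mathbf f|Y)$. By (2) and Parseval's identity,

$$\sum_h\mathsf E\|\widehat{\boldsymbol\Gamma}_h-\bar{\boldsymbol\Gamma}_h\|_F^2\le K\,[r(Y)-r(Y,H)]=o(n).$$

Lemma 6(a) and (A-5) now give $\widehat{\mathbf A}\approx\mathbf A_H$ and $\widehat{\mathbf S}\approx\mathbf S$. Raising eigenvalues to $1/5$ is the projection onto a convex set containing $\mathbf S$, so it does not increase the error. Thus

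$$\widehat{\mathbf A}\approx\mathbf A_H,\qquad\widehat{\mathbf W}\approx\mathbf W_H. \tag{A-6}$$

Each entry on which the selected set and $H$ disagree contributes at least $1/(Kd)$ to these squared errors. The expected number of such entries is therefore $o(nd)$.

(b) Let $H_0$ consist of the true edges in the list. By (A-2), $\operatorname{Ent}(H_0|Y)=o(nd\log n)$. The claim follows from $H_0\subseteq H$. □

**Proof of Proposition 3.** Take $H$ as in (A-6) and $\mathcal F=\sigma(Y,H)$. No estimator based on $Y$ improves on the conditional mean given $\mathcal F$. For $\mathbf A$ and $\mathbf W$, these conditional means are $\approx\mathbf A_H$ and $\approx\mathbf W_H$, and (A-6) attains them. The first two limits follow from (A-5).

Next expand

$$\mathbf K_L=(1+\rho^2)(\mathbf I-\mathbf A-\mathbf A'+\mathbf A'\mathbf A)-\mathbf W+\mathbf A'\mathbf W+\mathbf W\mathbf A-\mathbf A'\mathbf W\mathbf A .$$

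In a regular row, the diagonal entry is $(1+\rho^2)(1+\alpha^2)+o(1)$, and each non-zero off-diagonal entry comes from one path in one term. Let $\mathbf K_H$ be the off-diagonal part of the same expression evaluated at $(\mathbf A_H,\mathbf W_H)$. The paths not contained in $H$ form a hidden matrix. Hence

$$\bar{\mathbf K}_L\approx(1+\rho^2)(1+\alpha^2)\mathbf I+\mathbf K_H,$$

and (A-6) attains this by substitution. With $a_i=\sum_j(\mathbf A_H)_{ij}^2$,

$$\|\mathbf K_H\|_F^2=(1+\rho^2)^2\sum_i(2a_i+a_i^2)+\sum_{i,j}(1+a_i)(\mathbf W_H)_{ij}^2(1+a_j)+o(n).$$

By (A-5), its mean is $nQ(a_*,v_*)+o(n)$. The same sum over all paths is $nQ(\alpha^2,\rho^2)+o(n)$, and the error is the difference. □

**Proof of Corollary 1.** For fixed $g$, the objective in (4) is concave in $u$ and linear in $v$. Hence $D$ is concave in each variable separately. Here $a$ and $b$ are linear, so the objective in (6) dominates the bilinear interpolation of its corner values

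$$F_{00}=\tau(I_G+I_C),\quad F_{10}=1+\tau I_C,\quad F_{01}=\kappa+\tau I_{G|C},\quad F_{11}=1+\kappa.$$

A unique best corner is therefore the unique minimizer.

If $\tau>\tau_0$, then $F_{10}<F_{00}$ and $F_{11}<F_{01}$. If $\tau>\max(\tau_B,1/I_{G|C})$, then $F_{11}<\min(F_{00},F_{01})$. In either case every best corner has $x=1$. If $\tau<\tau_G$, then $F_{10}>F_{00}$ and $F_{11}>\min(F_{00},F_{01})$, so every best corner has $x=0$. The argument for $z$ is symmetric. In the benchmark only $\tau I_G$ and $1$ are compared.

Finally, $1/I_{G|C}<\tau_0$, and each of the inequalities $\tau_B<\tau_0$ and $\kappa/I_C<\tau_0$ is equivalent to $\kappa<I_C/I_G$. □

**Proof of Proposition 4.** Fix $\theta\in\Omega$ and a regular vertex $i$. All bounds below are uniform in both. Since $\gamma e^{-2/\tau}<1$, we can choose small $\varepsilon,\eta>0$ with $\gamma e^{-(2-3\varepsilon)/\tau}<1-3\eta$ and $\boldsymbol\Gamma_0\succeq\eta\mathbf I$.

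*Some support fits very well.* Choose greedily $n^{1-o(1)}$ regular vertices, including $i$, at mutual distances greater than $R$. Any fixed polynomial in $\mathbf A,\mathbf A',\mathbf W$ is diagonal on this set. By Lemma 1, the observations on these series have covariance $\gamma\mathbf I+o(1)$ in operator norm.

Split these vertices, other than $i$, into $\lceil d\rceil$ pools of size $n^{1-o(1)}$. Start with the residual $\mathbf e=(y_{it})_{t\ge2}$. For each pool in turn, replace $\mathbf e$ by its residual on the best lagged series $\mathbf x_j$ of that pool.

Given series $i$ and the earlier pools, the numbers $\mathbf x_j'\mathbf e/\|\mathbf e\|$ are jointly Gaussian with covariance at least $(\gamma-o(1))\mathbf I$. They can be written as independent $N(0,\gamma-o(1))$ variables plus an independent shift, and a shift can only increase their two-sided tails. Except with probability $\exp(-n^{\varepsilon/3})$, one of them therefore has square at least $2(1-\varepsilon)\gamma\log n$.

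Since $T/\log n\to\infty$, all the series involved have squared norm $\gamma T(1+o(1))$ with probability tending to one. Each step then multiplies $\|\mathbf e\|^2$ by at most $1-(2-3\varepsilon)(\log n)/T$. So some support of size $\lceil d\rceil$ has residual sum of squares below $(1-3\eta)T$.

*Nearly correct supports do not.* Let $B$ consist of the parents of $i$ and at most $\delta d$ other vertices, with $\delta\le1$. The process $(\epsilon_{it},\mathbf y_{B,t-1})$ is stationary and Gaussian with bounded spectral density. By the Gaussian quadratic form inequality and a $1/4$-net, its sample covariance is within $\eta$ of its mean in operator norm, except with probability $2\cdot9^{3d}e^{-\eta^2T/K}$. There are at most $n^{\delta d+1}$ sets $B$. For small $\delta$, the bound thus holds for all of them with probability tending to one.

Every residual from a regression on $B$ has the form $\epsilon_{it}+\boldsymbol\beta'\mathbf y_{B,t-1}$. The two terms are uncorrelated, so its mean square is at least

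$$(\mathbf C^{-1})_{ii}-\eta+\boldsymbol\beta'\big((\boldsymbol\Gamma_0)_{BB}-\eta\mathbf I\big)\boldsymbol\beta\ge1-2\eta.$$

With probability tending to one, the best support therefore contains more than $\delta d$ false parents. Summing over regular $i$ completes the proof. □

## B Proofs of Complementary Results

**Proof of Lemma 1.** Property (i) follows from the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, since $d/\log n\to\infty$. An irregular vertex belongs to a connected subgraph with one cycle and at most $2R+1$ edges. The expected number of such vertices is at most $(Kd)^{2R+2}=n^{o(1)}$, which gives (iii).

For $\mathbf W$ we use the following result of Benaych-Georges, Bordenave, and Knowles (2020, Section 2). A symmetric matrix with independent centred entries, variances at most $1/n$, and entries uniformly $o(1/\sqrt{\log n})$ has norm at most $2+o(1)$ with probability tending to one. It applies to $\mathbf W/\rho$.

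For $\mathbf A$ we use the comparison method of Bandeira and van Handel (2016). Fix $\ell$ and put $p=\lceil\log n\rceil$. Let $\mathbf B=\sqrt d\,\mathbf A/\sup|\xi|$. Its entries are symmetric, bounded by one, and have variance at most $\nu/n$, where $\nu=d\alpha^2/\sup\xi^2$. Let $\mathbf Z$ be an $N\times N$ matrix of independent standard normals, with $N=\lceil\nu\rceil+2p\ell=(1+o(1))\nu$.

Expand $\mathsf E\operatorname{tr}(\mathbf B^\ell\mathbf B'^{\,\ell})^p$ and group the terms by the pattern of coincidences among their indices. Only patterns in which every entry occurs an even number of times contribute. A pattern with $m$ distinct indices involves at least $m-1$ distinct entries, so it contributes at most $n\nu^{m-1}$. For $\mathbf Z$, the same pattern contributes at least $N(N-1)\cdots(N-m+1)\ge N\nu^{m-1}$, and no pattern contributes a negative amount. Hence

$$\mathsf E\|\mathbf B^\ell\|^{2p}\le n\,\mathsf E\|\mathbf Z^\ell\|^{2p}.$$

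Bai and Yin (1986) prove that $F=\|(\mathbf Z/\sqrt N)^\ell\|$ satisfies $\limsup F\le\ell+1$ almost surely. The function $F$ is $K/\sqrt N$-Lipschitz on $\{\|\mathbf Z\|\le3\sqrt N\}$, so Gaussian concentration gives $\Pr(F>\ell+2)\le Ke^{-N/K}$. Since $p=o(N)$ and $\mathsf EF^{4p}\le K^p$, the Cauchy–Schwarz inequality yields $\mathsf EF^{2p}\le2(\ell+2)^{2p}$.

By Markov's inequality, $\|\mathbf A^\ell\|\le2(\ell+2)\alpha^\ell$ except with probability $2n(4+o(1))^{-p}\to0$. Using this for $\ell=1$ and for one large $\ell$ proves (ii).

We have $\boldsymbol\Gamma_0=\sum_j\mathbf A^j\mathbf C^{-1}\mathbf A'^{\,j}$. Truncating the sum and approximating $(1+\rho^2-s)^{-1}$ by a polynomial near $[-2\rho,2\rho]$ gives $\mathbf P$. Counting closed walks on a tree, with (i), shows that $\varphi(\mathbf W)_{ii}$ converges to the integral of $\varphi$ under the semicircle law of variance $\rho^2$. The integral of $(1+\rho^2-s)^{-1}$ under this law is one.

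On a tree, give each vertex a *height* that rises by one from a child to its parent and is constant across contemporaneous edges. A walk contributing to $\mathbf A^{h+j}\varphi(\mathbf W)\mathbf A'^{\,j}$ rises $h+j$ steps, moves horizontally, and descends $j$ steps. It is closed only if $h=0$, the horizontal part is closed, and the descent retraces the ascent. The diagonal entries of $\boldsymbol\Gamma_h=\mathbf A^h\boldsymbol\Gamma_0$ therefore tend to $\sum_j\alpha^{2j}=\gamma$ for $h=0$, and to zero for $h\ge1$. □

**Proof of Lemma 2.** We may assume $0<\eta\le N$, because the claim is trivial for larger $\eta$ and follows by a limit for $\eta=0$. For symmetric $\mathbf B(\theta)$ of bounded norm, the Donsker–Varadhan inequality and the Gaussian moment generating function give

$$|\mathsf E[\mathbf w'\mathbf B\mathbf w-\operatorname{tr}\mathbf B\boldsymbol\Sigma]|\le\inf_{0<s<1/K}(\eta/s+KsN)\le K\sqrt{N\eta}. \tag{B-1}$$

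In particular, $\mathsf E\|\mathbf w\|^2\le KN$.

Let $\mathbf z$ be an independent standard normal vector. Put $\mathbf w_s=\mathbf w+\sqrt s\,\mathbf z$, $\boldsymbol\Sigma_s=\boldsymbol\Sigma+s\mathbf I$ and $\bar{\boldsymbol\Sigma}_s=\bar{\boldsymbol\Sigma}+s\mathbf I$. The negative marginal and conditional scores of $\mathbf w_s$ are

$$\boldsymbol\phi_s=\mathsf E(\mathbf z|\mathbf w_s)/\sqrt s,\qquad\boldsymbol\psi_s=\mathsf E(\mathbf z|\mathbf w_s,\theta)/\sqrt s.$$

Define $\mathbf g_s=\boldsymbol\phi_s-\bar{\boldsymbol\Sigma}_s^{-1}\mathbf w_s$, $\ \mathbf e_s=\boldsymbol\psi_s-\boldsymbol\Sigma_s^{-1}\mathbf w_s$, and $J(s)=\mathsf E\|\boldsymbol\phi_s\|^2$. The relative de Bruijn identity (Verdú, 2010) gives

$$\mathrm{KL}(P_{\mathbf w}\|N(\mathbf 0,\bar{\boldsymbol\Sigma}))=\tfrac12\int_0^\infty\mathsf E\|\mathbf g_s\|^2ds,\qquad\int_0^\infty\mathsf E\|\mathbf e_s\|^2ds\le2\eta.$$

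We also use the dissipation identity $J'(s)=-\mathsf E\|\nabla\boldsymbol\phi_s\|_F^2$ (Villani, 2000).

Gaussian integration by parts in $\mathbf z$ gives $\mathsf E[\mathbf g_s'\mathbf B\boldsymbol\psi_s]=\mathsf E\operatorname{tr}(\mathbf B\nabla\mathbf g_s)$. Apply this with $\mathbf B=\bar{\boldsymbol\Sigma}_s$ and with $\mathbf B=\boldsymbol\Sigma_s$. Since $\mathsf E(\boldsymbol\psi_s|\mathbf w_s)=\boldsymbol\phi_s$ and $\mathbf w_s=\boldsymbol\Sigma_s(\boldsymbol\psi_s-\mathbf e_s)$, we obtain

$$\mathsf E[\mathbf g_s'\bar{\boldsymbol\Sigma}_s\mathbf g_s]=\mathsf E\operatorname{tr}[(\bar{\boldsymbol\Sigma}-\boldsymbol\Sigma)\nabla\mathbf g_s]+\mathsf E[\mathbf g_s'\boldsymbol\Sigma_s\mathbf e_s].$$

In the first term on the right we may replace $\nabla\mathbf g_s$ by $\nabla\boldsymbol\phi_s$, because they differ by a constant. We may then replace $\boldsymbol\Sigma$ by $\mathsf E(\boldsymbol\Sigma|\mathbf w)$. By the Cauchy–Schwarz inequality,

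$$\mathsf E\|\mathbf g_s\|^2\le K\sigma\frac{\sqrt{-J'(s)}}{1+s}+K\,\mathsf E\|\mathbf e_s\|^2. \tag{B-2}$$

Set $s_0=\eta/N$. Both $J(s)$ and $\mathsf E\|\mathbf g_s\|^2$ are at most $K\mathsf E\|\mathbf e_s\|^2+KN$, so their integrals over $[0,s_0]$ are at most $K\eta$. As $J$ decreases, $J(s_0)\le KN$. Integrating (B-2) over $[s_0,\infty)$ and using the Cauchy–Schwarz inequality again,

$$\mathrm{KL}(P_{\mathbf w}\|N(\mathbf 0,\bar{\boldsymbol\Sigma}))\le K(\eta+\sigma\sqrt N). \tag{B-3}$$

Finally, with $p_{\boldsymbol\Sigma}$ the $N(\mathbf 0,\boldsymbol\Sigma)$ density,

$$I(\theta;\mathbf w)=\mathsf E\,\mathrm{KL}(P_{\mathbf w|\theta}\|N(\mathbf 0,\boldsymbol\Sigma))+\mathsf E\log\frac{p_{\boldsymbol\Sigma}(\mathbf w)}{p_{\bar{\boldsymbol\Sigma}}(\mathbf w)}-\mathrm{KL}(P_{\mathbf w}\|N(\mathbf 0,\bar{\boldsymbol\Sigma})).$$

Drop the first term, apply (B-1) to the second, and apply (B-3) to the third. □

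**Proof of Lemma 3.** Let $\boldsymbol\Sigma^{(m)}$ be the covariance of $m$ consecutive observations given $\theta$. For any $\sigma$-field $\mathcal G$, put $l_m=\log\det\mathsf E(\boldsymbol\Sigma^{(m)}|\mathcal G)$. These matrices are well conditioned. The block linking two adjacent stretches of time has squared Frobenius norm at most $Kn\sum_hh\lambda^{2h}$. The Schur complement formula therefore gives $0\le l_m+l_{m'}-l_{m+m'}\le Kn$. By the Szegő–Kolmogorov formula, $l_m/m\to\Lambda(\mathsf E(\mathbf f|\mathcal G))$. Hence

$$0\le l_m-m\Lambda(\mathsf E(\mathbf f|\mathcal G))\le Kn. \tag{B-4}$$

(a) Let $m=\lceil\sqrt T\rceil$ and $N=nm$. Divide the observations after time $t$ into $B=\lfloor(T-t)/m\rfloor$ consecutive blocks $\mathbf w_b$, discarding the remainder. Let $\mathcal F_b$ be generated by $H$ and all observations before block $b$.

Apply Lemma 2 conditionally on $\mathcal F_b$, with $\boldsymbol\Sigma=\boldsymbol\Sigma^{(m)}$, and call the two error parameters $\eta_b$ and $\sigma_b$. Given $\theta$ alone, $\mathbf w_b$ is $N(\mathbf 0,\boldsymbol\Sigma)$, so $\mathsf E\eta_b=I(\mathbf w_b;\mathcal F_b|\theta)$. Given $\theta$, the information between a block and the earlier observations is at most $\frac12\log\det(\boldsymbol\Gamma_0\mathbf C)\le Kn$. Also, $H$ is a subset of at most $Knd$ edges determined by $\theta$. By the chain rule,

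$$\sum_b\mathsf E\eta_b\le KBn+\operatorname{Ent}(H|\theta)\le Kn(B+d).$$

The matrices $\mathsf E(\boldsymbol\Sigma|\mathcal F_b)$ form a martingale, so

$$\sum_b\mathsf E\sigma_b^2\le\mathsf E\|\boldsymbol\Sigma\|_F^2\le KN.$$

By Jensen's inequality and (B-4), the leading term of Lemma 2 has mean at least $m\,r(Y,H)-Kn$ for each block. Summing over blocks,

$$I(\theta;Y|Y_t,H)\ge Bm\,r(Y,H)-KBn-K\sqrt{NB}\left(\sqrt{n(B+d)}+\sqrt N\right).$$

Since $r\le Kn$, the shortfall from $(T-t)r(Y,H)$ is $O(nT^{3/4}+n\sqrt{dT})=o(nT)$.

(b) The conditional information is at most the mean divergence of $N(\mathbf 0,\boldsymbol\Sigma^{(T)})$ from $N(\mathbf 0,\mathsf E(\boldsymbol\Sigma^{(T)}|H))$. The trace term in this divergence has mean zero, and (B-4) bounds the rest. □

**Proof of Lemma 4.** *Construction.* Given $H_j$, call a pair of vertices *listed* if, conditionally on $(\mathcal Y,H_j)$, their distance is at most $R$ with probability at least $1/R$. There are at most $nR(Kd)^R$ listed pairs.

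Pin each true edge independently with probability $R^{-2}$. Extend the list by allowing each endpoint of a listed pair to move along at most $R$ pinned edges. The extended list has at most $nR(Kd)^{3R}$ pairs. Let $H_{j+1}$ consist of $H_j$, the pinned edges, and all true edges in the extended list.

We describe the pinned edges using (A-3), and then the other new edges using (A-2). This gives

$$\operatorname{Ent}(H_{j+1}|\mathcal Y,H_j)\le Knd\,(R^{-2}\log n+R\log d).$$

The total over $R$ rounds is $o(nd\log n)$. Since the records increase, there is a deterministic $j<R$ with

$$\mathsf E|H_{j+1}\setminus H_j|\le Knd/R. \tag{B-5}$$

Take $H=H_j$, and let "listed" refer to this round.

*Few listed paths leave $H$.* Fix $l\ge1$. Call a path of length $l$ *exposed* if it starts at a regular vertex, has listed endpoints, and uses an edge outside $H$. Call $e\notin H$ *heavy* if it lies on at least $d^{l-1}/R$ exposed paths. These notions do not depend on the pins used to form $H_{j+1}$.

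If $l=1$, a heavy edge belongs to $H_{j+1}$. If $l\ge2$, any other edge lies on at most $Kd^{l-2}$ paths of length $l$ through $e$, because these paths lie in a tree. A heavy $e$ therefore lies on at least $d/(KR)$ exposed paths that pairwise share no edge but $e$.

With probability at least $1-\exp(-dR^{-2l}/K)\to1$, one of these paths has all its other edges pinned. Then $e$ is in the extended list, and so in $H_{j+1}$. By (B-5), the expected number of heavy edges is at most $Knd/R$.

Each heavy edge lies on at most $Kd^{l-1}$ exposed paths. Each other edge outside $H$ lies on fewer than $d^{l-1}/R$. Hence the expected number of exposed paths is at most $Knd^l/R$.

*Closedness.* Let $p_l(i,i')$ be the probability, given $\mathcal F$, that $i$ is regular and is joined to $i'$ by a path of length $l$ that leaves $H$. We have $\sum_{i'}p_l(i,i')\le Kd^l$, and $p_l\le1/R$ on unlisted pairs. The sum of $p_l$ over listed pairs has the same mean as the number of exposed paths. Therefore

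$$\mathsf E\sum_{i,i'}d^{-l}p_l(i,i')^2\le Kn/R=o(n).$$

A matrix $\mathbf X$ as in the definition of hidden matrices satisfies $|\mathsf E(X_{ii'}|\mathcal F)|\le K\sum_{l\le\ell}d^{-l/2}p_l(i,i')$. So $\mathsf E(\mathbf X|\mathcal F)\approx\mathbf 0$. □

**Proof of Lemma 5.** Write $\mathbf V=\mathbf V_X$, and note that $\|\mathbf V\|\le\rho^2+o(1)$. The matrices $\mathbf N_l$ are tame, since they are dominated entrywise by products of the kind in (A-1). Distinct short non-backtracking walks from a regular vertex have distinct endpoints. Hence $\|\mathbf N_l\|_F^2\le(\rho^{2l}+o(1))n$.

(a) Separate the walks according to whether their second step reverses the first. This gives $\mathbf X\mathbf N_1=\mathbf N_2+\mathbf V$ and, for $l\ge2$,

$$\mathbf X\mathbf N_l=\mathbf N_{l+1}+\mathbf V\mathbf N_{l-1}-\mathbf E_l.$$

Here $\mathbf E_l$ is $\mathbf N_{l-1}$ with each walk multiplied by the squared entry on its first edge. That factor is $O(1/d)$, so $\mathbf E_l\approx\mathbf 0$. The sum telescopes to

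$$(\mathbf I+\mathbf V-\mathbf X)\mathbf G_\ell(\mathbf X)\approx\mathbf I-\mathbf N_{\ell+1}+\mathbf V\mathbf N_\ell,$$

which proves (a).

(b) The first claim follows from (a), tameness, and $\mathbf M^{-1}-\mathbf G_\ell=\mathbf M^{-1}(\mathbf I-\mathbf M\mathbf G_\ell)$.

For the second, put $\mathbf M_s=s\mathbf M+(1-s)(\mathbf I-s\mathbf V)$ for $s\in[0,1]$. These matrices are uniformly well conditioned because $\rho<1$. Moreover,

$$\mathbf M_s\approx\mathbf I+s^2\mathbf V-s\mathbf X,\qquad\partial_s\mathbf M_s\approx2s\mathbf V-\mathbf X.$$

Apply the first claim to $s\mathbf X$. Up to a mean absolute error $(K\rho^\ell+o(1))n$, uniformly in $s$,

$$\partial_s\log\det\mathbf M_s=\operatorname{tr}[\mathbf G_\ell(s\mathbf X)(2s\mathbf V-\mathbf X)].$$

In regular rows, only $\mathbf N_0$ has diagonal entries and only $\mathbf N_1$ has entries on edges. The trace is thus $2s\operatorname{tr}\mathbf V-s\operatorname{tr}\mathbf X^2+o(n)=s\operatorname{tr}\mathbf X^2+o(n)$. Integrate over $s$, let $n\to\infty$, and then let $\ell\to\infty$. □

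**Proof of Lemma 6.** (a) Rounding changes each weight by a relative error $o(1)$, and $u_i=\gamma(\alpha^2-\sum_j(\mathbf A_H)_{ij}^2)+o(1)$. So each of $\mathbf A_H$, $\mathbf W_H$, $\mathbf N_l(\mathbf W_H)$ and $\mathbf U$ is $\approx$ its conditional mean. The matrices $\boldsymbol\Delta$ and $\mathbf W-\mathbf W_H$ are hidden. This proves $\bar{\mathbf A}\approx\mathbf A_H$ and $\bar{\mathbf W}\approx\mathbf W_H$.

Let $\mathbf P$ be as in Lemma 1. A walk contributing to $\boldsymbol\Delta\mathbf A^{h-1}\mathbf P$ from a regular vertex begins with an edge outside $H$. Its height then stays above the starting height, so it never recrosses that edge. By (A-1), this matrix is hidden.

For $\boldsymbol\Delta\mathbf P\boldsymbol\Delta'$, the first edge can be recrossed only at the last step, which closes the walk. So its off-diagonal part is hidden, and its diagonal entries at regular vertices are $\sum_j\Delta_{ij}^2P_{jj}$. Letting the accuracy of $\mathbf P$ increase and using Lemma 1,

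$$\mathsf E(\boldsymbol\Delta\boldsymbol\Gamma_{h-1}|\mathcal F)\approx\mathbf 0,\qquad\mathsf E(\boldsymbol\Delta\boldsymbol\Gamma_0\boldsymbol\Delta'|\mathcal F)\approx\mathbf U.$$

Insert $\mathbf A\approx\bar{\mathbf A}+\boldsymbol\Delta$ into $\boldsymbol\Gamma_h=\mathbf A\boldsymbol\Gamma_{h-1}$ and $\boldsymbol\Gamma_0=\mathbf A\boldsymbol\Gamma_0\mathbf A'+\mathbf C^{-1}$. Taking conditional means gives the two autocovariance relations.

Lemma 5(b) with $\mathbf X=\mathbf W$ and $\mathbf M=\mathbf C$ shows that $\mathbf G_\ell(\mathbf W)$ approximates $\mathbf C^{-1}$, and that

$$\mathsf E\log\det\mathbf C=n\rho^2/2+o(n). \tag{B-6}$$

The matrix $\mathbf G_\ell(\mathbf W)-\mathbf G_\ell(\mathbf W_H)$ is hidden, so

$$\mathsf E\|\mathbf S-\mathbf G_\ell(\mathbf W_H)\|_F^2\le(K\rho^{2\ell}+o(1))n.$$

Multiply by $\mathbf I+\operatorname{diag}(v_i)-\bar{\mathbf W}$, which has bounded norm. Using Lemma 5(a) and letting $\ell\to\infty$ gives $(\mathbf I+\operatorname{diag}(v_i)-\bar{\mathbf W})\mathbf S\approx\mathbf I$. The last relation follows because $\mathbf S$ is well conditioned.

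(b) Fix $m$. The linear map sending $(\mathbf y_1,\dots,\mathbf y_m)$ to $(\mathbf y_1,\mathbf y_2-\bar{\mathbf A}\mathbf y_1,\dots,\mathbf y_m-\bar{\mathbf A}\mathbf y_{m-1})$ has determinant one, and it and its inverse have bounded norm. By (a), it transforms $\mathsf E(\boldsymbol\Sigma^{(m)}|\mathcal F)$ into a matrix $\approx\operatorname{diag}(\bar{\boldsymbol\Gamma}_0,\mathbf S+\mathbf U,\dots,\mathbf S+\mathbf U)$.

Take determinants, apply (B-4), and let $m\to\infty$ after $n$. Since $\Lambda(\mathbf f)=-\log\det\mathbf C$, equations (2) and (B-6) give

$$r(\mathcal F)=\frac{n\rho^2}4+\frac12\mathsf E\log\det(\mathbf S+\mathbf U)+o(n). \tag{B-7}$$

To evaluate this determinant, let $\Pi_{ij}=(\mathbf W_H)_{ij}^2$ and consider the equations

$$g_i=\frac1{1+u_i+u_i\sum_j\Pi_{ij}(1-m_j)},\qquad m_i=u_ig_i. \tag{B-8}$$

They define a continuous increasing map $\mathbf m\mapsto(u_ig_i)_i$ of $[0,1]^n$ into itself. Iterating from zero yields a solution, and it has $1/K\le g_i\le1$.

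Put $X_{ij}=\sqrt{m_im_j}\,(\mathbf W_H)_{ij}$ and $\mathbf D_g=\operatorname{diag}(g_i)$. By (a) and (B-8),

$$\mathbf M:=\mathbf D_g^{1/2}\big(\mathbf I+\mathbf U^{1/2}\mathbf S^{-1}\mathbf U^{1/2}\big)\mathbf D_g^{1/2}\approx\mathbf I+\mathbf V_X-\mathbf X. \tag{B-9}$$

Apply Lemma 5(b) to $\mathbf M$ and to $\mathbf S^{-1}$. Up to a mean absolute error $o(n)$,

$$\log\det(\mathbf S+\mathbf U)=-\sum_i\log g_i+\tfrac12\mathbf m'\boldsymbol\Pi\mathbf m-\tfrac12\mathbf 1'\boldsymbol\Pi\mathbf 1 .$$

Let $\mathbf q=\mathbf 1-\mathbf m$. Equation (B-8) gives $(1+u_i)g_i-1=-m_i(\boldsymbol\Pi\mathbf q)_i$. The right side above therefore equals

$$\sum_i\big[(1+u_i)g_i-1-\log g_i\big]-\tfrac12\mathbf q'\boldsymbol\Pi\mathbf q. \tag{B-10}$$

The matrix $\boldsymbol\Pi$ is symmetric and non-negative with row sums $v_i$, so $\mathbf q'\boldsymbol\Pi\mathbf q\le\sum_iv_iq_i^2$. Also $q_i=1-u_ig_i\ge0$. Comparing (B-10) with (4) vertex by vertex, and using (B-7), proves the inequality.

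Finally, suppose $(u_i,v_i)$ converges on average to $(u,v)$. Take every $g_i$ equal to the minimizer $g$ in (4), and every $m_i$ equal to $ug$. Then (B-8) holds up to errors that are $o(1)$ on average, so (B-9) and (B-10) remain valid. In this case $\mathbf q'\boldsymbol\Pi\mathbf q=\sum_iv_iq_i^2$, and hence $r(\mathcal F)=nD(u,v)+o(n)$. □
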